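# Two Calls, $M+1$ Votes, and the Minimax Accuracy Curve of Repeated LLM Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Two validation calls per example reveal how often an LLM is right, $\mu$, and how often it agrees with itself, $A$. Liu (2026a) used this information to bound the accuracy of binary majority voting. We ask what the best aggregation rule can guarantee from it, with $K$ calls and $M$ possible answers. For a model that beats chance, a gain over one call can be guaranteed exactly when $A<\mu$. The smallest budget that secures a gain at every such pair is exactly $M+1$, and a parameter-free rule that stops at the first repeated answer achieves it. As $K$ grows, the best guarantee tends to $1/M+(\mu-1/M)^2/(A-1/M)$. For finite $M$ the convergence is exponential, and we find the exact exponent. For open-ended answers the gap is of order $K^{-2}$, and we find the exact constant.

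## 1 Introduction

A common use of test-time compute is to ask a model the same question several times and return its most frequent answer (Wang et al., 2023). Liu (2026a) showed that, for binary questions, two labeled calls per validation example give sharp bounds on the accuracy of this procedure at every budget. His criterion for a guaranteed gain from three votes can be restated simply: the model must agree with the truth more often than it agrees with itself.

Those bounds evaluate a rule chosen in advance. When the criterion fails, they leave open whether a different rule could succeed. When it holds, they leave open how much a different rule could guarantee. With more than two answers, they do not use the way wrong answers split.

We therefore optimize over the rule as well as the population. At each budget we take the rule whose worst compatible accuracy is largest, and call the resulting sequence the minimax accuracy curve.

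The criterion turns out to hold for any number of answers, but the budget needed to exploit it changes. With $M$ answers, a rule using at most $M+1$ calls satisfies the same lower bound as binary three-vote majority. With $M$ calls, there are moment pairs that satisfy the criterion and at which every rule fails to guarantee a gain. The familiar budget of three is the case $M=2$.

We also determine where the curve ends and how fast it gets there. For binary questions that satisfy the criterion, its limiting error is half the worst-case error of infinite majority voting. Multiple-choice questions approach the limit exponentially, while open-ended questions approach it at an inverse-square rate.

## 2 Related work

The closest work is Liu (2026a), whose moment class and quadratic certificates we adopt. Han et al. (2026) optimize randomized rules for binary questions, using Bernstein polynomials. They assume only better-than-chance average accuracy and couple the predictions across questions. Our rules treat questions separately, use the agreement rate, and allow any number of answers. Arieli et al. (2023) show that following a random voter is robustly optimal for many binary voters with known marginals. Balsubramani and Freund (2015) derive minimax predictions when the ensemble's votes are fully known.

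The C-bound controls majority error through two margin moments (Germain et al., 2015). Theisen et al. (2023) and Kim et al. (2024) relate ensemble gains to disagreement under competence or polarization conditions. The former single out the regime in which disagreement exceeds error, which is $A<\mu$. Our guarantees need no such conditions. The boundary $A=\mu$ is the equality that Jiang et al. (2022) derive for calibrated ensembles.

First-to-Repeat Sampling (2026) returns the first answer seen twice. We use its stopping time with a different output. Sampling from the squared answer distribution appears in Shao et al. (2025) and Arzhantsev et al. (2026), and Yan et al. (2027) do it exactly at the birthday scale. Our limiting value is an elementary sharp form of the classical comparison between Bayes error and quadratic score (Cover and Hart, 1967; Devijver, 1974). Our main contributions are the four finite-budget results, Theorems 4.1, 4.2, 4.4 and 4.5.

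## 3 Aggregation rules and two-call information

Answers lie in $[M]=\{1,\dots,M\}$ with $M\ge2$. Open-ended questions have $M=\infty$, answer set $\mathbb N$, and $1/M=0$. An example is a pair $(p,Y)$, where $p$ is the model's answer distribution and $Y$ is the correct answer. A population $\pi$ is a law for $(p,Y)$. Given the example, the calls $Z_1,Z_2,\dots$ are independent with law $p$. Writing $a(p)=\sum_jp_j^2$, two labeled calls identify

$$
\mu=\mathbb P(Z_1=Y)=\mathbb E\,p_Y,\qquad A=\mathbb P(Z_1=Z_2)=\mathbb E\,a(p).
$$

Let $\mathcal M(\mu,A)$ be the class of populations with these moments. For $M=2$ we have $A=1-2\mu+2\nu$, where $\nu=\mathbb E\,p_Y^2$, so this is the class of Liu (2026a). His three-vote criterion is equivalent to $A<\mu$.

For finite $M$, the feasible pairs are those with $0\le\mu\le1$ and

$$
\mu^2+\frac{(1-\mu)^2}{M-1}\le A\le1. \tag{1}
$$

The lower bound follows from the Cauchy–Schwarz and Jensen inequalities. It is attained when $p_Y=\mu$ and the wrong answers are equally likely. Deterministic answers attain the upper bound, and mixtures fill the interval. We call a pair *interior* if $1/M<\mu<1$ and both inequalities in (1) are strict. This definition also applies to $M=\infty$.

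A $K$-call rule is a randomized map from $(Z_1,\dots,Z_K)$ to an answer. It may stop early and may depend on $(\mu,A)$. Let $f_j(p)$ be its probability of returning $j$. The minimax accuracy curve is

$$
R_K(\mu,A)=\sup_{K\text{-call rules}}\ \inf_{\pi\in\mathcal M(\mu,A)}\mathbb E_\pi f_Y(p).
$$

It is nondecreasing in $K$ and at least $\mu$. Confining the population to $M'<M$ answers can only raise the infimum, and outputs outside $[M']$ are then useless. Hence an upper bound for $M'$ answers is also an upper bound for $M$ answers, provided the pair is feasible for $M'$.

**Proposition 3.1.** *If $(\mu,A)$ is interior and $A\ge\mu$, then $R_K(\mu,A)=\mu$ for every $K$.*

Appendix A.1 constructs a compatible population on which no rule beats one call.

## 4 Sharp minimax guarantees

### 4.1 A first-repeat rule

Call the model until some answer appears for the second time, and let $m$ be the number of distinct answers seen. If $m=1$, return that answer. If $m\ge2$, return the repeated answer with probability

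$$
\frac12+\frac1m,
$$

and otherwise return one of the other $m-1$ observed answers uniformly at random. We call this the *randomized first-repeat rule*. It uses at most $M+1$ calls and does not depend on $M$, $\mu$ or $A$. For $M=2$ it is three-vote majority.

**Theorem 4.1.** *For every $2\le M\le\infty$ and every population with $\mu<1$, the randomized first-repeat rule has accuracy at least*

$$
\mu+\frac{(\mu-A)(1-A)}{2(1-\mu)}. \tag{2}
$$

For $M=2$, expression (2) equals the sharp three-vote bound $\nu+2(\mu-\nu)^2/(1-\mu)$ of Liu (2026a). Thus that guarantee extends without loss to any number of answers. In terms of the disagreement-error ratio $d=(1-A)/(1-\mu)$, the rule removes at least a fraction $d(d-1)/2$ of the single-call error.

**Proof idea: complete a square.** The gain $f_j(p)-p_j$ equals $\{p_j-a(p)\}/2$ plus a weighted sum of squares. The first term averages to $(\mu-A)/2$, and Cauchy–Schwarz bounds the second. The identity is proved in Appendix A.2.

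### 4.2 The smallest sufficient budget

The first-repeat rule needs its last call only when all $M$ answers have already appeared. That event is rare for large $M$, yet the last call cannot be removed by any redesign of the rule.

**Theorem 4.2.** *Let $K$ be finite with $K\le M\le\infty$, and let $1/M<\mu_0<1$. Then $R_K(\mu,A)=\mu$ throughout a neighborhood of $(\mu_0,\mu_0)$. Consequently, a finite budget $K$ guarantees a gain at every interior pair with $A<\mu$ if and only if $K\ge M+1$.*

For open-ended questions, therefore, no bounded budget covers the whole region, although the sequential rule of Theorem 4.1 does.

**Proof idea: count interpolation conditions.** A rule that works near $A=\mu$ must be equally sensitive to small departures from a two-way tie, a three-way tie, and so on. Its sensitivity at an $s$-way tie is governed by a polynomial in $1/s$ of degree below $K$. With $K\le M$, these conditions force the gain to vanish. Appendix A.3 gives the proof. It also shows that, already for $M=3$, the unrandomized first-repeat rule can lose to one call when $A<\mu$.

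### 4.3 The infinite-budget endpoint

For an interior pair with $A<\mu$, put

$$
\tau=\frac{A-1/M}{\mu-1/M}\in(0,1),\qquad b=\frac{1-\tau}{M},\qquad v=\frac1M+\frac{(\mu-1/M)^2}{A-1/M}\in(\mu,1).
$$

**Theorem 4.3.** *For every interior pair with $A<\mu$, $\lim_{K\to\infty}R_K(\mu,A)=v$. Even a rule that observes $p$ exactly cannot guarantee more than $v$.*

The certificate is a recalibrated quadratic score. Define

$$
r_j=\frac{p_j-b}{\tau},\qquad B_j=2r_j-\|r\|^2=1-\|r-e_j\|^2, \tag{3}
$$

where $e_j$ is the $j$th unit vector. Every compatible population has $\mathbb E r_Y=\mathbb E\|r\|^2=v$, and hence

$$
\mathbb E B_Y=v. \tag{4}
$$

Since $r_j^2/\|r\|^2\ge B_j$, answering with probabilities $r_j^2/\|r\|^2$ guarantees $v$. For $M=\infty$ these probabilities are $p_j^2/a(p)$. Drawing fresh pairs of calls until a pair agrees therefore attains the optimal guarantee $\mu^2/A$.

For $M=2$, the value is $v=(1+L_\infty)/2$, where $L_\infty$ is Liu's sharp lower bound for infinite majority voting. Appendix A.4 constructs the extremal populations. For finite $M$, it also shows that additionally fixing $\nu$ leaves the endpoint unchanged whenever $\nu-\mu^2\ge\tau^2/16$.

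### 4.4 Exact convergence rates

The speed of convergence depends on whether the answer set is finite. Write $\mathrm{kl}(x\,\|\,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Theorem 4.4.** *Let $M<\infty$ and $\zeta=1-\sqrt{1-1/M}$. For every interior pair with $A<\mu$,*

$$
\lim_{K\to\infty}-\frac1K\log\{v-R_K(\mu,A)\}=\Gamma:=\mathrm{kl}(b+\tau\zeta\,\|\,b).
$$

For binary questions the exponent is

$$
\Gamma=\mathrm{kl}\!\left(\frac{1-(\sqrt2-1)\tau}{2}\,\Big\|\,\frac{1-\tau}{2}\right).
$$

The exponent comes from a testing problem. Suppose all answers other than $j$ are equally likely. A nearly optimal rule must almost never return $j$ when $p_j=b$. It must return $j$ with probability bounded away from zero at any fixed $p_j\in(b+\tau\zeta,b+\tau]$. Appendix A.5 shows that separating these two cases is the only exponential cost.

**Theorem 4.5.** *Let $M=\infty$ and $0<\mu^2<A<\mu$. Then*

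$$
R_K(\mu,A)=\frac{\mu^2}{A}-\frac{1}{2K^2}\left(1-\frac{\mu^2}{A}\right)\left(\frac{2\mu}{A}-1\right)^2+o(K^{-2}).
$$

Here the hardest examples have a correct answer of probability $(2\mu/A-1)/K^2$ among many rarer wrong answers. They contribute to the measured accuracy, but $K$ calls almost never show the correct answer twice. Appendix A.6 gives this construction and a matching rule.

## 5 Guarantees on published validation counts

Liu (2026a) reports two-call counts for two held-out binary settings, each with 6,144 draws. The counts of both-wrong, discordant and both-correct pairs are $(966,2310,2868)$ for Q04 and $(709,1770,3665)$ for N05. Table 1 evaluates our formulas at the resulting moment estimates.

| Setting | $\hat\mu$ (%) | $\hat A$ (%) | Three votes | Infinite majority | Minimax limit | $\Gamma$ |
|---|---|---|---|---|---|---|
| Q04 (QQP) | 65.48 | 62.40 | +1.68 | −26.84 | +3.84 | 0.204 |
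| N05 (QNLI) | 74.06 | 71.19 | +1.59 | −19.44 | +3.25 | 0.313 |

*Table 1. Worst-case gains over one call, in percentage points, and the convergence exponent. These are plug-in values and do not include sampling uncertainty.*

In both settings, the best limiting guarantee is more than twice the three-vote gain, while unlimited majority voting is compatible with a large loss. Liu's 18 direct-prompt settings all have $\hat A>\hat\mu$. At those moments, Proposition 3.1 shows that no change of rule or budget could guarantee a gain.

## 6 Conclusion

Comparing accuracy with self-agreement decides whether these two numbers can guarantee a gain from repeated calls. When they can, $M+1$ calls always suffice, and no smaller budget always does. The same two numbers determine the best limiting guarantee and its exact rate of approach.

The results assume conditionally independent calls and rules that see only the answers. We have not determined the width of the neighborhood in Theorem 4.2, or the finite-budget curve for $M\ge3$ when $\nu$ is also fixed.

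## A Proofs of main results

For a finite nonempty set $S$ of answers, let $u_S$ be the uniform distribution on $S$, and let $\bar x_S$ be the average of the coordinates of $x$ in $S$. Let $N_j$ count the calls equal to $j$.

For finite $M$, the moment class is invariant under relabeling the answers. Averaging a rule over all relabelings and all orders of the calls therefore cannot lower its guarantee. The averaged rule depends only on $N$ and commutes with relabeling. We call such a rule *symmetric*.

### A.1 Proof of Proposition 3.1

Let $M$ be finite and $Y$ uniform. Consider the three populations $p=e_Y$, $p=u_{[M]}$ and $p=e_1$. Their moment pairs are $(1,1)$, $(1/M,1/M)$ and $(1/M,1)$. On the first, one call is always right. On the other two, the calls are independent of $Y$, so every rule has accuracy $1/M$.

Thus no rule beats one call on any mixture of the three. These mixtures cover the triangle $1/M\le\mu\le A\le1$. For $M=\infty$, restrict to a finite $M'>1/\mu$. ∎

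### A.2 Proof of Theorem 4.1

Fix $p$. Let $S$ be the set of answers seen when the rule stops, and let $m=|S|$. Any given ordering of $S$, followed by a repeat of $i\in S$, has probability $p_i\prod_{l\in S}p_l$. Conditional on $S$, the ordering is therefore uniform, and $j\in S$ is the repeated answer with probability $x=p_j/(m\bar p_S)$.

Put $c_1=0$ and $c_m=m/(m-1)$ for $m\ge2$. For $m\ge2$, the conditional probability of returning $j\in S$ is

$$
x\left(\frac12+\frac1m\right)+\frac{1-x}{m-1}\left(\frac12-\frac1m\right)
=\frac1m\left\{1+\frac{c_m}{2}\left(\frac{p_j}{\bar p_S}-1\right)\right\}.
$$

The right side is also correct for $m=1$.

Let $\mathbb P_j$ describe the same process with its first call forced to equal $j$. This makes sense even if $p_j=0$. For a set $S$ containing $j$, we have $\mathbb P(S)/m=p_j\mathbb P_j(S)$. Define

$$
D=c_m(p_j-\bar p_S),\qquad W=c_m\bar p_S.
$$

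Summing over $S$, with the convention $0/0=0$, gives

$$
f_j(p)=p_j+\frac12\mathbb E_j\!\left[\frac{p_j}{\bar p_S}D\right]
=p_j+\frac12\mathbb E_jD+\frac12\mathbb E_j\frac{D^2}{W}. \tag{5}
$$

Under $\mathbb P_j$, given $S$ with $m\ge2$, the second call is uniform on $S\setminus\{j\}$. Hence $\mathbb E_j[p_j-p_{Z_2}\mid S]=D$, and this also holds for $m=1$. It follows that $\mathbb E_jD=p_j-a(p)$.

For $m\ge2$ we have $W=\sum_{i\in S}p_i/(m-1)\le1$. Hence $\mathbb E_jW\le\mathbb P_j(m\ge2)=1-p_j$.

Now set $j=Y$ and average over the population. Then $\mathbb ED=\mu-A$ and $\mathbb EW\le1-\mu$. Applying Cauchy–Schwarz to the last term of (5),

$$
\mathbb Ef_Y(p)\ge\mu+\frac{\mu-A}{2}+\frac{(\mu-A)^2}{2(1-\mu)},
$$

which equals (2). ∎

### A.3 Proof of Theorem 4.2

For $M=\infty$, restrict to a finite $M'>\max\{K,1/\mu_0\}$. By monotonicity in the budget, it then suffices to treat $K=M<\infty$. Suppose that $(\mu_n,A_n)\to(\mu_0,\mu_0)$ and that symmetric rules $\phi^n$ guarantee more than $\mu_n$ at these pairs.

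**A limiting perturbation.** Let $\phi_j^n(N)$ be the probability of returning $j$ given the counts. The array $\phi_j^n(N)-N_j/K$ is nonzero, because the rule has a positive gain. Divide it by its largest absolute entry and pass to a convergent subsequence. The limit $\kappa$ is nonzero and symmetric, with

$$
\sum_j\kappa_j(N)=0,\qquad \kappa_j(N)\ge0\ \text{ if }N_j=0. \tag{6}
$$

Put $h_j(p)=\mathbb E_p\kappa_j(N)$ and $G(\mu,A)=\inf_{\pi\in\mathcal M(\mu,A)}\mathbb E_\pi h_Y(p)$. The function $G$ is finite and convex on the feasible set. It is therefore continuous and has a subgradient at the interior point $(\mu_0,\mu_0)$.

Convergence of the arrays gives $\liminf G(\mu_n,A_n)\ge0$, so $G(\mu_0,\mu_0)\ge0$. Since $h_j(p)\ge G(p_j,a(p))$, a subgradient supplies constants $\alpha,\beta,\varepsilon$ such that

$$
h_j(p)\ge\alpha+\beta p_j+\varepsilon\{p_j-a(p)\}\quad\text{for all }p,j,\qquad \alpha+\beta\mu_0\ge0.
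$$

**Contact at every tie.** Let $|S|=s$. By (6), $h_j(u_S)\ge0$ for $j\notin S$. Symmetry and the zero sum then give $h_j(u_S)\le0$ for $j\in S$. Hence $\alpha+\beta/s\le0$.

The affine function $\alpha+\beta t$ is thus nonpositive at $t=1/M$ and $t=1$, and nonnegative at the intermediate point $\mu_0$. It vanishes identically, so

$$
h_j(p)\ge\varepsilon\{p_j-a(p)\},\quad\text{with equality at }p=u_S\text{ when }j\in S. \tag{7}
$$

For $j\in S$, the path $u_S+t(e_j-u_S)$ stays in the simplex for small $t$ of either sign. The two sides of (7) must have equal derivatives along it at $t=0$. The derivative of the log-likelihood is $sN_j-K$, and $a$ is stationary, so

$$
\mathbb E_{u_S}[\kappa_j(N)(sN_j-K)]=\varepsilon(1-1/s).
$$

Use $h_j(u_S)=0$ and average over $j\in S$. With $\Lambda=\sum_jN_j\kappa_j(N)$, this gives

$$
\mathbb E_{u_S}\Lambda=\varepsilon(1-1/s),\qquad s=1,\dots,M. \tag{8}
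$$

**Degree count.** By symmetry, $\Lambda$ depends only on the partition of the calls into groups of equal answers. If all $K=M$ calls differ, then $\Lambda=\sum_j\kappa_j=0$. Under $u_S$, a given partition with $m\le M-1$ groups has probability

$$
\frac{s(s-1)\cdots(s-m+1)}{s^M}=t^{M-m}\prod_{i=1}^{m-1}(1-it),\qquad t=\frac1s.
$$

The left side of (8) is therefore a polynomial in $t$ of degree at most $M-1$ that vanishes at $t=0$. It agrees with $\varepsilon(1-t)$ at $M$ points, and hence everywhere. Setting $t=0$ gives $\varepsilon=0$.

Now (7) gives $h_j\ge0$ for all $j$, while $\sum_jh_j=0$. Thus $h\equiv0$. The multinomial probabilities are linearly independent functions of $p$, so $\kappa=0$, a contradiction. The last assertion of the theorem follows by combining this with Theorem 4.1. ∎

**The role of randomization.** The derivation of (7) applies at any budget to the gain $h_j=f_j-p_j$ of a symmetric rule with $G(\mu_0,\mu_0)\ge0$. It forces the derivative of $h_1$ along $e_1-e_2$ to be the same at every $u_S$ with $1,2\in S$.

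For $M=3$, the unrandomized first-repeat rule has $f_1=3p_1^2-2p_1^3+6p_1^2p_2p_3$. So does four-vote plurality with fair tie-breaking. The derivative is $1/2$ at a two-way tie and $5/9$ at the three-way tie. Hence $G(\mu_0,\mu_0)<0$. By continuity, both rules lose to one call on some populations with $A<\mu$.

### A.4 Proof of Theorem 4.3

Let $M$ be finite. In the population of *type* $s$, choose a uniform $s$-element set $S$, choose $Y$ uniformly from $S$, and put $p=b\mathbf 1+\tau u_S$. Then

$$
p_Y-\frac1M=\tau\left(\frac1s-\frac1M\right),\qquad a(p)-\frac1M=\tau^2\left(\frac1s-\frac1M\right).
$$

Any mixture of types with $\mathbb E(1/s)=v$ therefore lies in $\mathcal M(\mu,A)$. Such mixtures exist because $1/M<v<1$. On type $s$, every rule, even one that observes $p$, has accuracy

$$
\frac{1-\mathbb P(\text{output}\notin S)}{s}. \tag{9}
$$

Its accuracy on the mixture is at most $v$. For $M=\infty$, apply this bound with $M'$ answers and let $M'\to\infty$. Convergence to $v$ follows from the rules constructed in Appendices A.5 and A.6, which do not rely on this theorem. ∎

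**Fixing $\nu$ as well.** For a mixture of types, $\nu-\mu^2=\tau^2\operatorname{Var}(1/s)$. Subject to $\mathbb E(1/s)=v$, two adjacent types give a variance of at most $1/16$. Types $1$ and $M$ give $(1-v)(v-1/M)$, and mixing gives every value in between.

No compatible population has a larger value of $\operatorname{Var}(r_Y)=(\nu-\mu^2)/\tau^2$. Indeed, Cauchy–Schwarz gives $(r_Y-1/M)^2\le(1-1/M)(\|r\|^2-1/M)$, and averaging gives $\operatorname{Var}(r_Y)\le(1-v)(v-1/M)$. Every feasible $\nu\ge\mu^2+\tau^2/16$ is therefore matched by an extremal mixture.

### A.5 Proof of Theorem 4.4

We use the coordinates $r$ of (3). They range over a compact simplex $\Omega$ in the hyperplane $\sum_jr_j=1$. Since $b>0$, each $u_S$ lies in the relative interior of $\Omega$. For $j\in S$ and $s=|S|$, expansion gives

$$
B_j=\frac1s+2(r_j-\bar r_S)-\|r-u_S\|^2. \tag{10}
$$

Summing (10) over the answers with $B_j>0$ shows that $T:=\sum_j(B_j)_+\le1$, with equality only at the points $u_S$. Also,

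$$
B_j\le1-\frac{M}{M-1}(1-r_j)^2, \tag{11}
$$

with equality when the other coordinates of $r$ are equal. In particular, $B_j\ge0$ implies $r_j\ge\zeta$.

**The rule.** Fix $0<x<\zeta$. Since $\max_jr_j\ge1/M>\zeta$, the formula

$$
F_j(r)=(B_j)_++(1-T)\frac{(r_j-x)_+}{\sum_i(r_i-x)_+}
$$

defines a continuous probability vector on $\Omega$. It satisfies $F_j>B_j$ unless $r=u_S$ with $j\in S$. It also satisfies $F_j=0$ when $r_j\le x$.

For $\theta=(\theta_2,\dots,\theta_M)\in[1,3]^{M-1}$ and $\theta_1=2$, define the affine maps

$$
H_j^S(r)=\mathbf 1\{j\in S\}\left\{\frac1s+\theta_s(r_j-\bar r_S)\right\}.
$$

Choose disjoint open balls $U_S$ of a common radius around the points $u_S$, with closures in the relative interior of $\Omega$. Take the radius small enough that, on $U_S$:

- $H^S$ is a probability vector for every $\theta$;
- $r_j>x$ for $j\in S$;
- $B_j\le-1/(2M)$ for $j\notin S$.

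Let $F^\theta$ equal $H^S$ on each $U_S$ and $F$ elsewhere. The rule computes $\hat r=(N/K-b\mathbf 1)/\tau$ and returns $j$ with probability $F_j^\theta(\hat r)$. It is symmetric and never returns an answer with $\hat r_j\le x$.

**Tuning the slopes.** Since $\hat r$ is unbiased and $H^S$ is affine,

$$
f(r)-H^S(r)=\mathbb E\big[(F^\theta-H^S)(\hat r)\,\mathbf 1\{\hat r\notin U_S\}\big].
$$

Let $U_S'$ be the concentric ball of half the radius. For $r\in U_S'$, Hoeffding's inequality bounds the probability of $\hat r\notin U_S$ by $O(e^{-cK})$. The coordinates of $p$ are bounded away from zero there, so a $k$th derivative of a multinomial probability is at most $O(K^k)$ times that probability. Consequently,

$$
\|f-H^S\|_{C^2(U_S')}=O(K^2e^{-cK}),\quad\text{uniformly in }\theta. \tag{12}
$$

For $s\ge2$, let $\sigma_s(\theta)$ be the derivative of $f_j$ at $u_S$ along $e_j-e_l$, where $j,l\in S$ are distinct. It is continuous in $\theta$, and (12) gives $\sigma_s(\theta)=\theta_s+o(1)$ uniformly. For large $K$, the map $\theta\mapsto\theta+2\cdot\mathbf 1-\sigma(\theta)$ therefore sends $[1,3]^{M-1}$ into itself. By Brouwer's theorem we can choose $\theta$ so that $\sigma_s=2$ for every $s\ge2$. This choice satisfies $\theta_s\to2$.

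**Near the ties.** For $j\in S$, put $d_j=f_j-\bar f_S$. Symmetry gives $d_j(u_S)=0$. It also shows that the differential of $d_j$ at $u_S$, applied to a vector $w$ with zero sum, has the form $c'w_j+c''\bar w_S$, with the same coefficients for all $j\in S$.

Since $\sum_{j\in S}d_j=0$, this differential equals $c'(w_j-\bar w_S)$. For $s\ge2$, taking $w=e_j-e_l$ gives $c'=\sigma_s=2$, because $\bar f_S$ is stationary in that direction. For $s=1$, $d_j$ is identically zero.

Thus $d_j-2(r_j-\bar r_S)$ vanishes to first order at $u_S$. By (12), its Hessian is $o(1)$ on $U_S'$, so for large $K$ its absolute value there is at most $\|r-u_S\|^2$. Comparing with (10),

$$
f_j\ge B_j-\frac1s\sum_{i\notin S}f_i\qquad\text{on }U_S',\ j\in S.
$$

Fix $\epsilon\in(0,x)$ smaller than the radius of $U_S'$. If $\|r-u_S\|\le\epsilon$ and $i\notin S$, then $r_i\le\epsilon$ and $f_i\le\mathbb P(\hat r_i>x)$. The binomial Chernoff bound gives

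$$
f_j\ge B_j-M\exp\{-K\,\mathrm{kl}(b+\tau x\,\|\,b+\tau\epsilon)\}. \tag{13}
$$

**Away from the ties.** When all $\theta_s=2$, the function $F_j^\theta-B_j$ is nonnegative on $\Omega$. It is bounded below by a positive constant at distance at least $\epsilon/2$ from $\{u_S:j\in S\}$. This follows from compactness outside the balls, and from (10) and the choice of radius inside them.

The tuned map converges uniformly to this one. Moreover,

$$
B_j(r)-\mathbb EB_j(\hat r)=\mathbb E\|\hat r-r\|^2\le\frac1{\tau^2K}.
$$

By Chebyshev's inequality, for large $K$ we have $f_j\ge B_j$ at every point at distance at least $\epsilon$ from $\{u_S:j\in S\}$.

So (13) holds for all $r$ and $j$. Average it using (4), let $K\to\infty$, then $\epsilon\downarrow0$, and then $x\uparrow\zeta$. This proves

$$
\liminf_{K\to\infty}-\frac1K\log(v-R_K)\ge\Gamma.
$$

**The converse.** Put $\delta_K=v-R_K$, which tends to zero by the first part. By compactness there is an optimal symmetric $K$-call rule $f^K$. We first show that

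$$
\liminf_{K\to\infty}f_j^K(p)\ge B_j(p)\qquad\text{for every }p,j. \tag{14}
$$

Regard $v$ as a smooth function of the moments. Its gradient at $y_0=(\mu,A)$ is $(2/\tau,-1/\tau^2)$, so its tangent plane takes the value $B_j(p)$ at $y_1=(p_j,a(p))$.

For small $t>0$, give weight $t$ to the single example $(p,j)$. Give weight $1-t$ to an extremal population from Appendix A.4 with moments $(y_0-ty_1)/(1-t)$. The mixture has moments $y_0$, so

$$
v-\delta_K\le tf_j^K(p)+(1-t)\,v\!\left(\frac{y_0-ty_1}{1-t}\right)=v+t\{f_j^K(p)-B_j(p)\}+O(t^2).
$$

The remainder does not depend on $K$. Letting $K\to\infty$ and then $t\downarrow0$ proves (14).

Let $p^{(x)}$ have $r_1=x$ and all other coordinates equal. Because $1/M<v<1$, some extremal mixture gives a weight $w>0$ to type $M-1$. By (9) and symmetry,

$$
\delta_K\ge\frac{w}{M-1}f_1^K(p^{(0)}). \tag{15}
$$

Fix $x\in(\zeta,1)$. The equality case of (11), together with (14), gives $\liminf f_1^K(p^{(x)})>0$. The divergence of $p^{(x)}$ from $p^{(0)}$ is $I=\mathrm{kl}(b+\tau x\,\|\,b)$.

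For any $\epsilon>0$, the law of large numbers shows that the likelihood ratio of $K$ calls is at most $e^{K(I+\epsilon)}$ with $p^{(x)}$-probability tending to one. Changing measure on this event gives

$$
f_1^K(p^{(0)})\ge e^{-K(I+\epsilon)}\{f_1^K(p^{(x)})-o(1)\}.
$$

Together with (15), this yields $\limsup-K^{-1}\log\delta_K\le I+\epsilon$. Let $\epsilon\downarrow0$ and $x\downarrow\zeta$. ∎

### A.6 Proof of Theorem 4.5

Put $\lambda=\mu/A>1$ and abbreviate $a=a(p)$. Then $v=\mu^2/A$ and $B_j=2\lambda p_j-\lambda^2a\le1$.

**The converse.** Let $Y$ be uniform on $[M']$, let $p_Y=q$, and spread the remaining mass evenly over the other $M'-1$ answers. Some answer repeats among the $K$ calls with probability at most $\binom K2\{q^2+1/(M'-1)\}$.

There are at most $M'(M'-1)^{K-1}$ sequences without a repeat. The joint probability of any such sequence and any specified value of $Y$ is at most

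$$
\frac{\max\{q,1/(M'-1)\}}{M'(M'-1)^{K-1}}.
$$

Hence every rule has accuracy at most $q+K^2q^2/2+O_K(1/M')$ on this population.

Set $q_1=(2\lambda-1)/K^2$ and $\nu'=\{(M'-1)A-1+2\mu\}/M'$. Mix the populations with $q=q_1$ and $q=q_2$, giving the first weight $w$, where

$$
q_2=\frac{\nu'-\mu q_1}{\mu-q_1},\qquad w=\frac{\nu'-\mu^2}{\nu'-2\mu q_1+q_1^2}.
$$

For large $K$ and $M'$, both numbers lie in $(0,1)$, since they tend to $A/\mu$ and $1-v$. The mixture has $\mathbb Eq=\mu$ and $\mathbb Eq^2=\nu'$, so its agreement rate is exactly $A$. Count only the errors on the first component and let $M'\to\infty$:

$$
1-R_K\ge(1-v)\,\frac{1-q_1-K^2q_1^2/2}{1-2\lambda q_1+q_1^2/A}
=(1-v)\left\{1+\frac{(2\lambda-1)^2}{2K^2}\right\}+O(K^{-4}).
$$

This is the required upper bound on $R_K$.

**The rule.** We use the standard Poisson embedding for birthday problems. Fix $\eta\in(0,1/2)$ and make calls at the arrival times of a simulated rate-one Poisson process. The answers then arrive as independent Poisson processes with rates $p_j$.

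The first stage lasts for time $\eta K$, and the second for time $n=(1-2\eta)K$. More than $K$ calls are needed with probability $O(e^{-c_\eta K})$. Aborting in that event costs $o(K^{-2})$ in accuracy, so we ignore it below.

*First stage.* Divide this stage into blocks, with $2^k$ blocks of length $\ell_k=\eta K4^{-k}$ for each $k\ge1$. A block can accept an answer only if that answer is the only one repeated in the block. It accepts with probability $1/3$ if the answer occurs exactly twice, and with probability one if it occurs exactly three times. Otherwise it rejects. Return the answer from the first accepting block, if there is one.

A block of length $\ell$ accepts $j$ with probability

$$
e^{-\ell p_j}\frac{(\ell p_j)^2+(\ell p_j)^3}{6}\prod_{i\ne j}e^{-\ell p_i}(1+\ell p_i)
=\frac{\ell^2p_j^2}{6}\prod_ie^{-\ell p_i}(1+\ell p_i).
$$

Conditional on success of this stage, the output therefore has law exactly $p_j^2/a$. Yan et al. (2027) sample this law at the same scale by another method. We use blocks because we need exactness conditional on meeting a deadline.

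Let $\omega$ be the probability that the stage fails. Since $e^{-y}(1+y)\ge e^{-y^2/2}$ for $y\ge0$, a block accepts with probability at least $\ell^2a\,e^{-\ell^2a/2}/6$. If $\eta K\sqrt a>2$, some $k\ge1$ satisfies $\ell_k\sqrt a\in(1/2,2]$. Each of those $2^k$ blocks accepts with probability above $1/28$, and $4^k\ge\eta K\sqrt a/2$. Thus

$$
\omega\le\exp\{-(\eta^2K^2a)^{1/4}/40\}\qquad\text{when }\eta K\sqrt a>2. \tag{16}
$$

*Second stage.* If the first stage fails, return the first answer to appear twice in the second stage. If none does, return the first answer of the second stage, or any answer if there were no calls. Let $g_j$ be the output law of this stage, and put $\xi=n^2a/2$.

The second arrival of $j$ has density $p_j^2te^{-p_jt}$ at time $t$. No other answer has repeated by then with probability at least $e^{-at^2/2}$. Separately, the stage starts with $j$ and contains no repeat with probability at least $(1-e^{-n})p_je^{-np_j}e^{-\xi}$. Adding the two contributions,

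$$
g_j\ge(1-e^{-n})e^{-np_j}\left\{p_je^{-\xi}+\frac{p_j^2}{a}(1-e^{-\xi})\right\}. \tag{17}
$$

The whole rule has $f_j=(1-\omega)p_j^2/a+\omega g_j$.

**A uniform certificate.** Fix $\epsilon>0$. We claim that, for large $K$ and all $p,j$,

$$
n^2(B_j-f_j)\le\tfrac12(2\lambda-1)^2(1-B_j)+\epsilon. \tag{18}
$$

Dropping $g_j$ and maximizing a quadratic in $p_j$ gives

$$
n^2(B_j-f_j)\le2\lambda^2\xi\,\frac{\omega}{1-\omega}.
$$

By (16), there is a constant $C=C(\epsilon,\eta,\lambda)$ such that the right side is at most $\epsilon$ whenever $\xi\ge C$. This proves (18) in that range.

Now suppose $\xi<C$. Since $p_j^2/a\ge B_j$, we have $B_j-f_j\le(B_j-g_j)_+$, so we may assume $B_j>g_j$. Here $np_j\le\sqrt{2C}$, and (17) gives $g_j\ge c\,n^2p_j^2$ for $n\ge1$, with $c=c(C)>0$. Because $B_j\le2\lambda p_j$, it follows that $y:=n^2p_j/2\le\lambda/c$.

Therefore $np_j\to0$ and $B_j\to0$ uniformly in this case. By (17),

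$$
\frac{n^2}{2}(B_j-g_j)\le(2\lambda-e^{-\xi})y-\frac{1-e^{-\xi}}{\xi}y^2-\lambda^2\xi+o(1).
$$

The maximum of the displayed quadratic over $y$ is

$$
\frac{\xi}{e^\xi-1}\left(\lambda^2-\lambda+\frac{e^{-\xi}}4\right)\le\left(\lambda-\frac12\right)^2.
$$

This proves (18) in the remaining range.

Averaging (18) with $j=Y$ and using (4),

$$
\limsup_{K\to\infty}K^2(v-R_K)\le\frac{\tfrac12(2\lambda-1)^2(1-v)+\epsilon}{(1-2\eta)^2}.
$$

Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ matches the converse. ∎
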